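# Sum-Product Network Decompilation without a Compilation Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian networks* (BNs) are valued for their structure and *sum-product networks* (SPNs) for their tractable inference. Decompilation turns an SPN into a BN with latent variables. The method of Butz, Oliveira, and Peharz does so by assuming that the SPN was produced by variable elimination. In this paper, we prove that this assumption costs little on sparse positive distributions. Let an arbitrary SPN of size $s$ represent a strictly positive distribution on $n$ variables with bounded domains and bounded Markov blankets. Our algorithm SPN2LT returns a tree-shaped BN that reproduces every conditional probability within a factor $\exp(\pm\varepsilon)$. Its latent variables have $s^{O(1)}$ states, up to a factor quasi-polynomial in $n/\varepsilon$. Secondly, we determine the size of the smallest approximating SPN for *every* such distribution. Up to a constant factor and an additive polylogarithmic term, its logarithm is the *interaction width*, a graph width in which edges are weighted by log odds ratios. The same holds for structured circuits with negative or complex weights. Lastly, we show that neither positivity nor sparsity can be dropped. When the SPN is accurate only in total variation, and local conditional probabilities are bounded away from zero, the worst-case number of states becomes $\exp(\Theta(\sqrt{n\log s}))$.

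## 1 Introduction

A *Bayesian network* (BN) displays its independence assumptions in a graph, but may be expensive to query. A *sum-product network* (SPN) (Darwiche, 2003; Poon and Domingos, 2011) answers queries in linear time, but displays little. Conversions between the two aim at a model with both virtues. This raises a basic question. If a distribution has a sparse BN and also a small SPN, does it have a BN on which ordinary *variable elimination* (VE) is about as fast as the SPN?

Earlier work on decompilation leaves this open. Zhao et al. (2015) and Peharz et al. (2017) introduce one latent variable per sum node, and their BNs can have large treewidth. Butz et al. (2020) obtain simpler BNs under a *compilation assumption*: the SPN arose from a BN by VE in reverse topological order, after which some variables were marginalized. Zhang et al. (2025) convert *structured* SPNs into tree-shaped BNs with latent variables. Neither restriction is harmless in general, since SPNs can be exponentially smaller than structured SPNs (Pipatsrisawat and Darwiche, 2008; Zhao et al., 2026). SPNs are also exponentially incomparable with structured circuits that allow cancellation (Loconte et al., 2024; Gonçalves and Zuidberg Dos Martires, 2026).

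Answering the question requires knowing which BNs have small SPNs. Small treewidth is sufficient. It is necessary for efficient inference under complexity assumptions, when the parameters are chosen adversarially (Chandrasekaran et al., 2008; Kwisthout et al., 2010). Unconditional bounds are known for particular families of distributions (Martens and Medabalimi, 2014; Leland and Choi, 2025; Le, 2026). The closest earlier result is due to Amarilli et al. (2020): *every* monotone CNF of bounded arity and degree needs decomposable circuits of size exponential in its treewidth. That argument concerns the support of a function, so it says nothing about positive distributions. Moreover, treewidth cannot be the answer for approximation, because it counts a negligible dependence as a full edge. Methods that remove weak edges (Kjærulff, 1994) or compile approximately (Lowd and Domingos, 2010) exploit this, but have no matching lower bound.

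In this paper, we answer the question for strictly positive distributions with small Markov blankets. The parameters are otherwise arbitrary, and context-specific independence is allowed. We define the *interaction width* $\omega$ of such a distribution. For bounded blankets and domains, we show that the smallest SPN giving all probabilities within a factor $\exp(\pm\varepsilon)$ has size $s$ with
$$\Omega(\omega)\;\le\;\ln s\;\le\;O(\omega)+\operatorname{polylog}(n/\varepsilon).$$
The lower bound holds for all SPNs and for all structured circuits with cancellation. The upper bound is attained by VE on a tree-shaped BN with latent variables.

Therefore, any SPN for such a distribution can be replaced by one that satisfies the compilation assumption. The cost is polynomial in $s$, times a factor quasi-polynomial in $n/\varepsilon$. Our algorithm SPN2LT finds the tree from the scopes of the given SPN. A second form of the bounds has polynomial dependence on the blanket size in the exponent, and so covers blankets of polylogarithmic size.

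For example, consider the following BN $P_\beta$, where $0<\beta\le 1/6$. Take a simple 3-regular bipartite expander on $n$ vertices, so that every set of between $n/3$ and $2n/3$ vertices is crossed by at least $c_0n$ edges, for a constant $c_0>0$ (Hoory et al., 2006). One side holds independent uniform $\pm1$ variables. Each vertex $v$ on the other side has its neighbours $p_1(v),p_2(v),p_3(v)$ as parents, where each $p_i$ is a perfect matching, and
$$P_\beta(x_v\mid \text{parents})=\tfrac12\big(1+\beta x_v(x_{p_1(v)}+x_{p_2(v)}+x_{p_3(v)})\big).$$
The treewidth is $\Theta(n)$ for every $\beta$, while the interaction width is $\Theta(\beta n)$. At $\beta=(\ln n)/n$, every accurate fully observed BN still has linear treewidth. Yet a tree whose latent variables have $n^{O(\log n)}$ states is accurate. Its latent variables record which few of the weak edges are currently switched on.

## 2 Sum-Product Networks and Latent Trees

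This section fixes the models and the notion of error.

The variables are $X_v$, $v\in V$, where $|V|=n\ge2$. Each has at most $q\ge 2$ values, one of which is called $0$. We write $x_A$ for the restriction of an assignment to $A\subseteq V$, and $\bar A=V\setminus A$. A function is a *product across* $A$ if it has the form $F(x_A)G(x_{\bar A})$. Its *rank across* $A$ is its rank as a matrix with rows $x_A$ and columns $x_{\bar A}$.

**Definition 1** (Poon and Domingos, 2011). An *SPN* is a rooted directed acyclic graph of leaves, sums, and products. A leaf is a distribution over one variable. The *scope* of a node is the set of variables below it, and the root has scope $V$. A sum computes a convex combination of children with equal scopes. A product multiplies two children with disjoint scopes. The *size* is the number of nodes and edges.

Requiring products to be binary changes the size only by a constant factor.

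**Definition 2.** A *region tree* is a binary tree of subsets of $V$, called *regions*. Its root is $V$, its leaves are the singletons, and each other region is partitioned by its two children. A *signed structured circuit* is defined like an SPN, with two changes. Weights and leaf values may be any complex numbers, and every product splits a region of one fixed region tree into its two children.

Squared structured circuits and tree tensor networks take this form with polynomial overhead. A signed structured circuit of size $s$ has rank at most $s$ across each of its regions $A$. Indeed, expanding the nodes whose scopes strictly contain $A$ leaves one product across $A$ for each node of scope $A$.

**Definition 3.** A *latent tree with $K$ states* is a BN with one latent variable $Z_r$, of at most $K$ states, for each region $r$ of a region tree. Its arcs run from each $Z_r$ to the variables of the children of $r$, and from $Z_{\{v\}}$ to $X_v$.

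We identify a latent tree with its marginal on the $X_v$. Any BN with latent variables on which VE creates tables of at most $K$ entries can be put in this form, by treating the clusters of a binary junction tree as variables.

Conversely, VE in reverse topological order compiles a latent tree into an SPN of size $O(nK(K+q))$. This SPN is structured and satisfies the compilation assumption. A tree has no v-structures, so it is also its own moral closure in the sense of Butz et al. (2020).

**Definition 4** (Chan and Darwiche, 2005). The *distance* between nonnegative functions $P$ and $Q$ with the same support is
$$D(P,Q)=\ln\max_x\frac{Q(x)}{P(x)}-\ln\min_x\frac{Q(x)}{P(x)},$$
where $x$ ranges over that support. The distance is infinite if the supports differ.

Thus $D(P,Q)\le d$ means that, after rescaling $Q$, we have $\exp(-d)P\le Q\le P$. In that case all conditional probabilities agree within a factor $\exp(\pm d)$, however unlikely the evidence. Conversely, agreement of all probabilities within that factor gives $D\le 2d$. The distance obeys the triangle inequality and does not increase under conditioning.

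## 3 Decompilation into Latent Trees

In this section, we define the interaction width and describe SPN2LT. The analysis follows in Section 4.

Let $P$ be strictly positive and let $H=\ln P$.

**Definition 5.** The *strength* of a pair $u\ne v$ is its largest log odds ratio,
$$J_{uv}=\max\big[H(a,b,z)+H(a',b',z)-H(a,b',z)-H(a',b,z)\big].$$
Here $a,a'$ are values of $X_u$, $b,b'$ are values of $X_v$, and $z$ assigns the other variables. The pair is an *edge* if $J_{uv}>0$. Its *weight* is $w_{uv}=\min(1,J_{uv})$.

The edges form the minimal Markov network of $P$, and the neighbours of $v$ form its Markov blanket $Mb(v)$. We call $P$ *$\Delta$-sparse* if it is strictly positive and $|Mb(v)|\le\Delta$ for all $v$, where $\Delta\ge1$. This includes every BN with positive tables whose moral graph has degree at most $\Delta$.

We will repeatedly use *locality*: the change in $H$ caused by changing $X_v$ depends on the other variables only through $Mb(v)$. To see this, change the non-neighbours $u$ one at a time and use $J_{uv}=0$.

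**Definition 6.** An edge *crosses* $A$ if it has exactly one endpoint in $A$. Let $w(A)$ be the total weight of the edges crossing $A$. The *width* of a region tree is the largest $w(r)$ over its regions. The *interaction width* $\omega(P)$ is the smallest width of a region tree.

This is the carving width (Seymour and Thomas, 1994) of the weighted Markov network.

**Example 1.** The BN $P_\beta$ is 9-sparse. Every edge has weight $O(\beta)$, and every arc has weight at least $4\beta$. Each region tree has a region with between $n/3$ and $2n/3$ variables. Hence $\omega(P_\beta)=\Theta(\beta n)$.

Decompilation has three tasks: (i) choose a region tree, (ii) distribute $H$ over it, and (iii) introduce latent variables.

For task (i), a *weighting* is a probability vector $\pi$ on $V$ with all entries at most $1/3$. A set $A$ is *$\pi$-balanced* if $1/3\le\pi(A)\le2/3$. Algorithm 1 builds a region tree from a family $\mathcal A$ of subsets of $V$, which will be the scopes of the SPN. It alternately balances the size and the boundary of a region, as is done for tree decompositions by Bodlaender et al. (2016).

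> **Algorithm 1** Split$(U,i)$, first called as Split$(V,0)$
>
> 1. If $|U|=1$, return. If $|U|=2$, split $U$ into singletons and return.
> 2. If $i$ is odd and $w(U)\ge3\Delta$, set $\pi(u)=\sum_{v\notin U}w_{uv}/w(U)$ for $u\in U$. Otherwise let $\pi$ be uniform on $U$. In both cases $\pi$ is zero outside $U$.
> 3. Choose a $\pi$-balanced $A\in\mathcal A$ with the smallest $w(A)$.
> 4. Make $U\cap A$ and $U\setminus A$ the children of $U$, and call Split on each with $i+1$.

We now turn to task (ii). Number the variables $1,\dots,n$. Let $x^C$ agree with $x$ on $C$ and be $0$ elsewhere, and put $\partial_v(x,C)=H(x^{C\cup\{v\}})-H(x^C)$. List the neighbours of $v$ that precede it as $u_1,u_2,\dots$, in order of decreasing $J_{u_iv}$. Define $\psi_v(x)=\partial_v(x,\emptyset)$. For the edge $e=u_iv$, define
$$\psi_e(x)=\partial_v(x,\{u_1,\dots,u_i\})-\partial_v(x,\{u_1,\dots,u_{i-1}\}),\qquad C_e=\{v,u_1,\dots,u_i\}.$$
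Then $\psi_e$ depends only on $C_e$, and $|\psi_e|\le J_e$ by Definition 5. Telescoping and locality give
$$H(x)=H(0)+\sum_v\psi_v(x)+\sum_e\psi_e(x).\tag{1}$$

The *home* of an edge $e$ is the smallest region containing $C_e$. For a region $t$, the *load* $\ell_t(v)$ is the total weight of the edges $e$ with home $t$ and $v\in C_e$. The load of a set is the sum of the loads of its members.

Fix an integer $L\ge1$ and scan the variables of $t$ in the left-to-right order of the tree. For $i=1,\dots,L-1$, make a singleton of the variable at which the running load first reaches $i\,\ell_t(t)/L$. This cuts $t$ into at most $2L-1$ intervals. Each is a singleton or has load at most $\ell_t(t)/L$.

**Definition 7.** Two edges with home $t$ are in the same *group* if their sets $C_e$ meet exactly the same intervals of $t$. A group $g$ has weight $w_g=\sum_{e\in g}w_e$. It is *alive* at a region $r$ if $r\subseteq t$ and $r$ meets $C_e$ for some $e\in g$.

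For task (iii), we sample the edges of each group. Put $\phi_e=\exp(\psi_e+J_e)\ge1$ and $\Phi_g=\prod_{e\in g}\phi_e$. Let $F\subseteq g$ contain each edge $e$ independently with probability $w_e$, and define
$$f_F(x)=\prod_{e\in F}\Big(1+\frac{\phi_e(x)-1}{w_e}\Big).$$
Switching factors on at random goes back to Edwards and Sokal (1988), and Zhang and De Sa (2019) use it to speed up Gibbs sampling. We keep only a few samples of $F$, following the idea of Newman (1991). Given $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{2n^2},\qquad k=\Big\lceil22w_g+\log_2\frac2\eta\Big\rceil,\qquad M=\Big\lceil\frac{2\cdot64^k}{\eta^2}\Big(n\ln q+\ln\frac2\eta\Big)\Big\rceil .$$
Draw independent copies $F_1,\dots,F_M$ of $F$.

The states of a new variable $Y_g$ are the pairs $(i,\rho)$, where $|F_i|\le k$ and $\rho$ assigns the variables in $\bigcup_{e\in F_i}C_e$. The state $(i,\rho)$ has *potential* $f_{F_i}(\rho)/M$.

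**Example 2.** Suppose a group has $n$ edges of weight $1/n$. Its factor $\Phi_g$ may involve $\Theta(n)$ variables, but $F$ has one edge on average. A state of $Y_g$ names $O(\log(n/\varepsilon))$ edges and the values they see. Those edges act with amplified strength, and the others are switched off.

Finally, let $Z_r$ be the tuple of the $Y_g$ for the groups alive at $r$. Algorithm 2 collects these steps.

> **Algorithm 2** SPN2LT$(\mathcal S,\Delta,\varepsilon,L)$, with $H=\ln\mathcal S$
>
> 1. Compute each $J_{uv}$ by maximizing over all $a,a',b,b'$ and over $\lceil q^\Delta\ln(8n^2)\rceil$ uniformly random $z$.
> 2. Run Algorithm 1 with $\mathcal A$ equal to the family of scopes of $\mathcal S$.
> 3. Form the groups and the variables $Y_g$ and $Z_r$.
> 4. Multiply the following factors:
>    - at each $Z_r$, the potentials of the $Y_g$ with home $r$;
>    - between adjacent latent variables, the indicator that their shared coordinates agree;
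>    - between $Z_{\{v\}}$ and $X_v$, the value $\exp(\psi_v)$ times the indicator that $x_v$ agrees with every $\rho$ in $Z_{\{v\}}$ that assigns $v$.
> 5. Normalize this tree-shaped product into a BN by one upward pass of message passing.

## 4 Theoretical Foundation

We first show that the scopes of any accurate SPN yield a narrow region tree. We then bound the size and the error of the decompiled BN. Last, we examine the hypotheses.

### 4.1 On the Scopes of an SPN

We begin with a weighted form of a standard decomposition (see Martens and Medabalimi, 2014).

**Lemma 1.** *Let $\mathcal S$ be an SPN of size $s$ and let $\pi$ be a weighting. Then $\mathcal S$ is a sum of at most $s$ nonnegative functions, each a product across a $\pi$-balanced scope of $\mathcal S$.*

*Proof.* Call a node *heavy* if its scope has $\pi$-mass above $2/3$. We claim that every heavy node $N$ equals $\sum_{N'}N'\cdot G_{N'}$. Here $N'$ ranges over the descendants of $N$ with balanced scope, and $G_{N'}\ge0$ depends only on the variables of $N$ outside the scope of $N'$.

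We use induction from the leaves, none of which is heavy. The children of a heavy sum are heavy, and we combine their expressions. A heavy product has a child of mass above $1/3$. That child is balanced or heavy, and we multiply it, or its expression, by the other child. The lemma is the claim for the root. ∎

In the rest of Sections 4.1 and 4.2, $P$ is $\Delta$-sparse. For an edge $e=uv$, let $B_e=Mb(u)\cup Mb(v)$, which contains $u$ and $v$. Two edges *conflict* if their sets $B_e$ intersect. We have $|B_e|\le2\Delta$, and a variable lies in at most $\Delta^2$ of these sets. So an edge conflicts with at most
$$m=2\Delta^3$$
edges, itself included.

For each edge $e$, choose maximizers $a,a',b,b',z$ in Definition 5. The restrictions of $(a,b,z)$ and $(a',b',z)$ to $B_e$ are the *witnesses* $\xi_e^0$ and $\xi_e^1$. Define
$$\delta_A(x,y)=H(x)+H(y)-H(x_A,y_{\bar A})-H(y_A,x_{\bar A}).$$

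Let $I$ be a set of pairwise non-conflicting edges crossing $A$. Suppose that $x$ and $y$ differ only at endpoints of $I$. Suppose also that, for each $e\in I$, they restrict on $B_e$ to the two witnesses of $e$, in either order. Then
$$\delta_A(x,y)=\sum_{e\in I}J_e.\tag{2}$$
Indeed, by locality, changing the endpoints of $e$ changes $H$ by an amount determined by $B_e$. The sets $B_e$ are disjoint, so these changes add.

The next lemma is the core of the lower bound. In part (a), the terms may use different cuts. We therefore construct one random assignment that tests all cuts at once.

**Lemma 2.** *Let $D(P,Q)\le d$.*

*(a) If $Q=R_1+\dots+R_s$, where $R_j\ge0$ is a product across $A_j$, then $w(A_j)\le12m^3(3\ln s+2d)$ for some $j$.*

*(b) If $Q$ has rank at most $s$ across $A$, then $w(A)\le8m(\ln s+2d)$.*

*Proof.* Rescale $Q$ so that $\exp(-d)P\le Q\le P$. Both parts use the elementary inequality
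$$\tfrac12\big(1+\exp(-J_e)\big)\le1-w_e/4.\tag{3}$$

(a) Let $\tau=d+\ln s$ and $\mathcal C_j=\{x:R_j(x)\ge\exp(-\tau)P(x)\}$. These sets cover all assignments. For $A=A_j$ we have $R_j(x)R_j(y)=R_j(x_A,y_{\bar A})R_j(y_A,x_{\bar A})$, and $R_j\le P$ everywhere. Hence
$$\delta_{A_j}(x,y)\le2\tau\quad\text{for all }x,y\in\mathcal C_j.\tag{4}$$

Define a random assignment $X$ as follows. Mark each edge independently with probability $1/m$. An edge is *active* if it is marked and no other edge conflicting with it is marked. This has probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$. Give each edge an independent fair bit $c_e$. Let $X$ equal $\xi_e^{c_e}$ on $B_e$ for each active $e$, and $0$ elsewhere. Active edges do not conflict, so $X$ is well defined.

Choose $j$ with $\Pr(X\in\mathcal C_j)\ge1/s$. Among the edges crossing $A_j$, greedily select a set $I$, heaviest first, so that no edge conflicts with two members of $I$. Each selection excludes at most $m^2$ edges, so $\sum_{e\in I}w_e\ge w(A_j)/m^2$. The members of $I$ are active independently, since their activity depends on disjoint sets of marks.

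Condition on all marks and on the bits outside $I$. Let $I'$ be the set of active edges in $I$. Suppose some outcome lies in $\mathcal C_j$, and let $c^*$ be its bits. By (2) and (4), every outcome in $\mathcal C_j$ satisfies
$$\sum_{e\in I':\,c_e\ne c_e^*}J_e\le2\tau .$$
Apply Markov's inequality to the exponential of minus this sum. The conditional probability of $\mathcal C_j$ is at most
$$\exp(2\tau)\prod_{e\in I'}\frac{1+\exp(-J_e)}2\le\exp(2\tau)\prod_{e\in I'}\Big(1-\frac{w_e}4\Big).$$
This bound also holds when no outcome lies in $\mathcal C_j$. Averaging over the conditioning gives
$$\frac1s\le\exp(2\tau)\prod_{e\in I}\Big(1-\frac{w_e}{12m}\Big)\le\exp\Big(2\tau-\frac{w(A_j)}{12m^3}\Big),$$
which proves (a).

(b) We adapt the rank argument for fooling sets of Dietzfelbinger et al. (1996). Greedily choose a set $I$ of non-conflicting edges crossing $A$, of total weight at least $w(A)/m$. For $c\in\{0,1\}^I$, let $x(c)$ equal $\xi_e^{c_e}$ on $B_e$ for $e\in I$, and $0$ elsewhere. Put
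$$Q_{cc'}=Q\big(x(c)_A,x(c')_{\bar A}\big),\qquad\Gamma_{cc'}=\frac{Q_{cc'}Q_{c'c}}{Q_{cc}Q_{c'c'}}.$$
The matrix $\Gamma$ is real and symmetric, with unit diagonal. Its rank is at most $s^2$, because it is a rescaled entrywise product of two matrices of rank at most $s$. By (2),
$$0<\Gamma_{cc'}\le\exp\Big(2d-\sum_{e:\,c_e\ne c'_e}J_e\Big).$$
The Cauchy–Schwarz inequality on the eigenvalues, followed by (3), yields
$$s^2\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\ge\exp(-4d)\prod_{e\in I}\frac2{1+\exp(-2J_e)}\ge\exp\Big(\frac{w(A)}{4m}-4d\Big).\qquad∎$$

We next pass from single cuts to a whole tree.

**Lemma 3.** *Let $\lambda\ge\Delta$. Suppose that, for every weighting $\pi$, the family $\mathcal A$ contains a $\pi$-balanced set $A$ with $w(A)\le\lambda$. Then Algorithm 1 builds a region tree of width at most $6\lambda$ and depth $O(\log n)$.*

*Proof.* The vector $\pi$ in step 2 is a weighting supported on $U$, so both children of $U$ are nonempty. An edge crossing a child either leaves $U$ or crosses $A$. Therefore a child $U'$ has $w(U')\le w(U)+\lambda$. When the first choice of $\pi$ is used, this improves to $w(U')\le\frac23w(U)+\lambda$. A singleton has $w(\{v\})\le\Delta$.

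By induction, $w(U)\le5\lambda$ at even depths and $w(U)\le6\lambda$ at odd depths. For the step from odd to even depth, the bound is $\frac23\cdot6\lambda+\lambda$ if $w(U)\ge3\Delta$, and $3\Delta+\lambda$ otherwise. Every split at even depth leaves children of size at most $\frac23|U|$, which bounds the depth. ∎

**Theorem 1.** *Let $\mathcal S$ be an SPN of size $s$ with $D(P,\mathcal S)\le d$. Run on the scopes of $\mathcal S$ with the edge weights of $P$, Algorithm 1 builds a region tree of depth $O(\log n)$ and width $O(\Delta^9(\ln s+d))$.*

*Proof.* By Lemma 1 and Lemma 2(a), Lemma 3 applies with $\lambda=12m^3(3\ln s+2d)$. ∎

### 4.2 Compilation and Decompilation

In the next three lemmas, the region tree has width $W$ and depth $h$, and $\Lambda=\Delta(\Delta+1)W$.

**Lemma 4.** *At most $(h+1)(2L-1)^{\Delta+1}$ groups are alive at any region, and their total weight is at most $2\Lambda(1+h/L)$.*

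*Proof.* A set $C_e$ meets at most $\Delta+1$ intervals. So each home has at most $(2L-1)^{\Delta+1}$ groups, which gives the count.

Say that a region $r$ *splits* $C_e$ if it contains some but not all of $C_e$. If $r$ splits $C_e$ for $e=u_iv$, then some edge $u_jv$ with $j\le i$ crosses $r$. By the ordering of the neighbours, that edge has weight at least $w_e$. Each crossing edge is charged in this way at most $\Delta$ times. Thus
$$\sum_{e:\ r\text{ splits }C_e}w_e\le\Delta\,w(r)\le\Delta W.\tag{5}$$
If $e$ has home $t$, then the left child of $t$ splits $C_e$. So the edges with home $t$ have total weight at most $\Delta W$, and $\ell_t(t)\le\Lambda$.

Now fix $r$ and a region $t\supsetneq r$. If a group with home $t$ is alive at $r$, then *each* of its sets $C_e$ meets an interval of $t$ that meets $r$. The total weight of these groups is therefore at most the load of the intervals meeting $r$. The variables of $r$ are consecutive. So at most two of those intervals are not contained in $r$, and these two are not singletons. The load in question is thus at most $\ell_t(r)+2\Lambda/L$.

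Every edge contributing to $\ell_t(r)$ has its set $C_e$ split by $r$. Hence $\sum_{t\supsetneq r}\ell_t(r)\le\Lambda$ by (5). Adding the groups with home $r$ completes the proof. ∎

Let $\widetilde\Phi_g(x)$ be the total potential of the states $(i,\rho)$ of $Y_g$ such that $\rho$ agrees with $x$. By construction,
$$\widetilde\Phi_g(x)=\frac1M\sum_{i:\,|F_i|\le k}f_{F_i}(x).$$

**Lemma 5.** *With probability at least $1-\eta$, we have $|\widetilde\Phi_g(x)/\Phi_g(x)-1|\le\eta$ for all $x$. The logarithm of the number of states of $Y_g$ is $O\big(\Delta\log q\,(w_g+\log(n/\varepsilon))\big)$.*

*Proof.* By independence, $\mathbb E f_F=\prod_{e\in g}(1+(\phi_e-1))=\Phi_g$.

If $w_e=1$, the factor of $e$ in $f_F$ is $\phi_e$. If $w_e<1$, then $\phi_e-1\le\exp(2w_e)-1\le7w_e$, so the factor is at most $8$. Since every $\phi_e\ge1$, we obtain $0\le f_F/\Phi_g\le8^{|F|}$. Discarding the samples with $|F|>k$ therefore lowers the mean of $f_F/\Phi_g$ by at most
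$$2^{-k}\,\mathbb E\,16^{|F|}\le2^{-k}\exp(15w_g)\le\eta/2 .$$

The truncated ratios lie in $[0,8^k]$. By Hoeffding's inequality, their average at a fixed $x$ deviates from its mean by more than $\eta/2$ with probability at most $2\exp(-M\eta^2/(2\cdot64^k))\le\eta q^{-n}$. A union bound over $x$ proves the first claim. The second holds because $Y_g$ has at most $Mq^{(\Delta+1)k}$ states. ∎

**Lemma 6.** *With probability at least $3/4$, steps 3–5 of Algorithm 2, applied to $H=\ln P$, give a latent tree $\mathcal B$ with $D(P,\mathcal B)\le\varepsilon$. Its number of states $K$ satisfies*
$$\ln K=O\Big(\Delta\log q\,\Big[\Lambda\Big(1+\frac hL\Big)+(h+1)(2L-1)^{\Delta+1}\log\frac n\varepsilon\Big]\Big).$$

*Proof.* The regions at which a group is alive form a connected subtree. This subtree contains the home of the group and every leaf $\{v\}$ that one of its states can assign. The indicators in step 4 therefore force all copies of $Y_g$ to be equal and to agree with $x$. Summing out the latent variables leaves
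$$\prod_v\exp(\psi_v(x))\prod_g\widetilde\Phi_g(x).$$
By (1), the same expression with $\Phi_g$ in place of $\widetilde\Phi_g$ is proportional to $P$.

There are at most $n^2/2$ groups. By Lemma 5, with probability at least $1-n^2\eta/2\ge3/4$, the distance is at most $\frac{n^2}2\ln\frac{1+\eta}{1-\eta}\le\varepsilon$. For the bound on $K$, sum the second claim of Lemma 5 over the alive groups and apply Lemma 4. ∎

We can now state the main result on decompilation.

**Theorem 2.** *Let $P$ be $\Delta$-sparse, let $\mathcal S$ be any SPN of size $s$ with $D(P,\mathcal S)\le d$, and let $\varepsilon\in(0,1]$. Then there is a latent tree within distance $\varepsilon$ of $P$ with*
$$\ln K=O\big(\Delta^{12}\log q\,\log n\,(\log(s/\varepsilon)+d)\big).$$
*For fixed $\Delta$ and $q$, there is also one with*
$$\ln K=O\big(\log s+d+(\log n)^{\Delta+2}\log(n/\varepsilon)\big).$$
*When $P$ is the distribution of $\mathcal S$, SPN2LT finds either tree with probability at least $2/3$. It uses a number of real-number operations polynomial in $s$, $q^\Delta$, and the bound on $K$.*

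*Proof.* Apply Lemma 6 to the tree of Theorem 1, and note that $s\ge n$. The choice $L=1$ gives the first bound, and $L=\lceil\log_2n\rceil$ gives the second.

It remains to consider the algorithm. By locality, the expression defining $J_{uv}$ depends on $z$ only through $Mb(u)$. A random $z$ is therefore a maximizer with probability at least $q^{-\Delta}$. So step 1 finds all strengths with probability at least $15/16$, and the total failure probability is at most $1/16+1/4<1/3$. Each value of $H$ costs one evaluation of $\mathcal S$. The remaining steps search through at most $s$ scopes per region, draw the samples, and fill in tables of at most $K(K+q)$ entries. ∎

Theorem 2 makes no assumption about the origin of $\mathcal S$. Compiling the latent tree gives an SPN that satisfies the compilation assumption and is within distance $d+\varepsilon$ of $\mathcal S$. The existence statement also allows a poor input. An SPN whose probabilities are wrong by factors as large as $s$ gives the same bounds as an exact one.

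Our second main result characterizes circuit size.

**Theorem 3.** *Let $P$ be $\Delta$-sparse, let $\omega=\omega(P)$, and let $\varepsilon\in(0,1]$.*

*(a) Every SPN, and every signed structured circuit, within distance $d$ of $P$ has size $s$ with $\ln s+d=\Omega(\omega/\Delta^9)$.*

*(b) Some latent tree within distance $\varepsilon$ of $P$ has*
$$\ln K=O\big(\Delta^4\log q\,\log n\,(\omega+\log(n/\varepsilon))\big).$$
*For fixed $\Delta$ and $q$, some such tree has*
$$\ln K=O\big(\omega+(\log n)^{\Delta+2}\log(n/\varepsilon)\big).$$

*Proof.* For SPNs, (a) follows from Theorem 1. For a signed structured circuit, apply Lemma 2(b) to each of its regions.

For (b), let $\mathcal A$ consist of the regions of a tree of width $\omega$. Given a weighting, descend from the root into the heavier child until the mass is at most $2/3$. The region reached is balanced. Lemma 3 thus gives a tree of depth $O(\log n)$ and width at most $6(\omega+\Delta)$. Apply Lemma 6 with $L=1$ and with $L=\lceil\log_2n\rceil$. ∎

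A compiled latent tree is both an SPN and a signed structured circuit. Hence, for fixed $\Delta$ and $q$, the three models simulate one another to within distance $\varepsilon$ of $P$. The overhead is polynomial, times a factor quasi-polynomial in $n/\varepsilon$. On these distributions, neither cancellation nor the use of many region trees can save more than this.

If there are no weak edges, then both the error and the quasi-polynomial factor disappear.

**Corollary 1.** *Fix $\Delta$, $q$, and $\gamma\in(0,1]$. Let $P$ be $\Delta$-sparse with $J_e\ge\gamma$ for every edge. If an SPN or a signed structured circuit of size $s$ is within distance $O(\log s)$ of $P$, then the Markov network of $P$ has treewidth $O(\log s)$. Hence VE compiles $P$ exactly in size $s^{O(1)}$.*

*Proof.* By Theorem 3(a), there is a region tree in which each region is crossed by $O(\log s)$ edges. Give each region a bag holding the endpoints of the edges that cross it or one of its children, and add $v$ to the bag of $\{v\}$. The bags containing $v$ lie on the tree paths from $\{v\}$ to the leaves of its neighbours, so they are connected. These bags form a tree decomposition of width $O(\log s)$. ∎

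### 4.3 On the Hypotheses

In this section, *balanced* means containing between $n/3$ and $2n/3$ of the $n$ expander vertices. We first show that the latent variables in Theorem 3(b) are needed.

**Example 3.** Let $\beta=(\ln n)/n$. By Theorem 3(b), a latent tree with $n^{O(\log n)}$ states is within distance $1/n$ of $P_\beta$.

Suppose a fully observed BN $Q$ of treewidth $o(n)$ were within distance $1$. A balanced separator of its moral graph gives a set $T$ of $o(n)$ variables and a balanced set $A$, such that $Q$ is a product across $A$ once $x_T$ is fixed. There are $\Omega(n)$ non-conflicting arcs that cross $A$ and have no endpoint in $T$. By (2), some $x$ and $y$ that agree on $T$ have $\delta_A(x,y)=\Omega(\log n)$. The same expression for $\ln Q$ is zero, so $\delta_A(x,y)\le2D(P_\beta,Q)\le2$. This is a contradiction for large $n$.

Next, neither sparsity nor positivity can be removed from Theorem 2. The example follows the selector constructions used to separate structured from unstructured circuits (Pipatsrisawat and Darwiche, 2008; Zhao et al., 2026).

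**Example 4.** On the same expander, add a uniform root $Y\in\{1,2,3\}$. Given $Y=i$, let each child $v$ take the value $x_v$ with probability $\frac12(1+\frac12x_vx_{p_i(v)})$. This BN is positive and has in-degree four. It has an SPN of size $O(n)$, namely a sum of three forests.

Consider a latent tree with $K$ states within distance $d$. It has a balanced region $A$, and its rank across $A$ is at most $K$. One matching $p_i$ has $\Omega(n)$ edges crossing $A$. Given $Y=i$, the BN is 1-sparse and these edges have weight $1$. Lemma 2(b) gives $\ln K+d=\Omega(n)$.

Now replace $Y$ by a chain of exact copies, one for each child. The moral graph has bounded degree, but the tables contain zeros. The same two bounds hold.

Conditioning does not enlarge an SPN. So, in any positive BN, Theorem 2 applies separately to each instantiation of the variables with large blankets. Example 4 shows that the tree may have to depend on that instantiation.

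Finally, we weaken the input guarantee to total variation distance. The cost of decompilation then changes, and we determine its worst-case order in the exponent.

**Theorem 4.**

*(a) Fix $\Delta$, $q$, and $\theta>0$. Let $P$ be $\Delta$-sparse with $P(x_v\mid x_{V\setminus\{v\}})\ge\theta$ for all $v$ and $x$. Suppose an SPN of size $s$ is within total variation $1/2$ of $P$. Then some latent tree with $\exp(O(\sqrt{n\ln s}))$ states is within distance $1/n$ of $P$, and hence within total variation $1/n$.*

*(b) There is $\beta_0>0$ such that the following holds for large $n$ and $n^{-1/2}\le\beta\le\beta_0$. Some SPN of size $O(n^3\exp(18\beta^2n))$ is within total variation $1/n$ of $P_\beta$. Every latent tree within total variation $1/n$ of $P_\beta$ has $\exp(\Omega(\beta n))$ states.*

*Proof.* (a) Fix a weighting $\pi$, and write $\mathcal S=\sum_jR_j$ as in Lemma 1. Then
$$\tfrac12\le\sum_x\min(P,\mathcal S)\le\sum_x\sqrt{P\mathcal S}\le\sum_j\sum_x\sqrt{PR_j}.$$
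So some term $R$, a product across a $\pi$-balanced scope $A$, has $\sum_x\sqrt{PR}\ge1/(2s)$. Its total mass is at most $1$. Greedily choose non-conflicting edges $I$ crossing $A$ that carry at least a $1/m$ fraction of the sum of $w_e^2$ over all edges crossing $A$.

Let $z$ assign the variables that are not endpoints of $I$, and write $P(z)$ and $R(z)$ for the marginal masses. By locality, $P(\cdot\mid z)=\prod_{e\in I}P_e^z$, where $P_e^z$ is a distribution on the two endpoints of $e$. Let $\sigma_e(z)$ be the largest singular value of the entrywise square root of the matrix $P^z_e$.

For fixed $z$, the matrix $\sqrt R$ has rank at most one and Frobenius norm $\sqrt{R(z)}$. The assignments extending $z$ therefore contribute at most $\sqrt{P(z)R(z)}\prod_e\sigma_e(z)$ to $\sum_x\sqrt{PR}$. By the Cauchy–Schwarz inequality,
$$\frac1{4s^2}\le\mathbb E_{z\sim P}\prod_{e\in I}\sigma_e(z)^2.$$

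The squared singular values of $\sqrt{P_e^z}$ sum to $1$, and its entries are at least $\theta$. Suppose $z$ agrees with the witnesses of $e$ away from the endpoints of $e$. Then this matrix has a $2\times2$ minor of absolute value at least $\theta^2(1-\exp(-J_e/2))\ge\theta^2w_e/3$. Its second singular value is at least as large, so $\sigma_e(z)^2\le1-\theta^4w_e^2/9$.

These agreement events concern disjoint sets of at most $2\Delta$ variables. Each has probability at least $\theta^{2\Delta}$, given any values of the other variables. Hence
$$\frac1{4s^2}\le\prod_{e\in I}\Big(1-\frac{\theta^{2\Delta+4}w_e^2}9\Big).$$
It follows that the sum of $w_e^2$ over the edges crossing $A$ is $O(\ln s)$. There are $O(n)$ edges, so $w(A)=O(\sqrt{n\ln s})$. Lemma 3 gives $\omega(P)=O(\sqrt{n\ln s})$, and Theorem 3(b) completes the proof of (a).

(b) Let $\kappa$ choose one parent of each child, uniformly and independently. Let $Q_\kappa$ be the forest BN with tables $\frac12(1+3\beta x_vx_{\kappa(v)})$. It has an SPN of size $O(n)$. For every $x$,
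$$\mathbb E\,Q_\kappa(x)=P_\beta(x),\qquad\frac{\mathbb E\,Q_\kappa(x)^2}{P_\beta(x)^2}\le\Big(1+\frac{9\beta^2}{(1-3\beta)^2}\Big)^{n/2}\le\exp(18\beta^2n).$$
Average $\lceil n^2\exp(18\beta^2n)\rceil$ independent copies of $Q_\kappa$. The expected absolute error at $x$ is at most $P_\beta(x)/n$. Some such average is therefore the required SPN.

The lower bound is a common-information argument in the manner of Wyner (1975). A latent tree $Q$ has a balanced region $A$. Conditioning on $Z_A$ writes $Q=\sum_{j\le K}\alpha_jQ_j$, where each $Q_j$ is a product distribution across $A$. Let $\mu_j(v)$ be the mean of $X_v$ under $Q_j$. Each of the at least $c_0n$ arcs $uv$ crossing $A$ satisfies
$$\sum_j\alpha_j\mu_j(u)\mu_j(v)=\mathbb E_Q[X_uX_v]\ge\beta-2/n\ge\beta/2.$$
Every vertex has degree three, so $\sum_j\alpha_j\sum_v\mu_j(v)^2\ge c_0\beta n/3$.

A $\pm1$ variable with mean $\mu$ has entropy between $\ln2-\mu^2$ and $\ln2-\mu^2/2$. Subadditivity and the chain rule give
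$$\operatorname{Ent}(Q)\le\ln K+n\ln2-c_0\beta n/6,\qquad\operatorname{Ent}(P_\beta)\ge n\ln2-3\beta^2n/2.$$
By Fano's inequality applied to an optimal coupling, the two entropies differ by at most $2\ln2$. Thus $\ln K\ge c_0\beta n/6-3\beta^2n/2-2$. This is $\Omega(\beta n)$ when $\beta_0$ is small enough. ∎

For $\beta\ge\sqrt{(\ln n)/n}$, the SPN in (b) has $\ln s=O(\beta^2n)$, so the lower bound matches (a). In particular, a positive BN of bounded degree can have a polynomial-size SPN in total variation, while every equally accurate latent tree needs $\exp(\Omega(\sqrt{n\log n}))$ states.

## 5 Conclusion

In this paper, we characterized which sparse positive distributions have small SPNs under relative error. The interaction width determines the size of SPNs, signed structured circuits, and latent trees alike. As a result, every SPN for such a distribution can be decompiled into a BN on which VE is nearly as efficient. The conclusion fails for BNs with zeros or large blankets, and it weakens to $\exp(\Theta(\sqrt{n\log s}))$ states under total variation.

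Three matters remain open. We do not know whether the quasi-polynomial factor is necessary when weak edges are present. We have not optimized the powers of $\Delta$. Lastly, when an SPN is only close to an unknown sparse distribution, Theorem 2 shows that a small latent tree exists but does not show how to find it efficiently.

## References

A. Amarilli, F. Capelli, M. Monet, and P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64, 2020.

H. L. Bodlaender, P. G. Drange, M. S. Dregi, F. V. Fomin, D. Lokshtanov, and M. Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. *SIAM Journal on Computing*, 45(2), 2016.

C. J. Butz, J. S. Oliveira, and R. Peharz. Sum-product network decompilation. In *PGM*, PMLR 138:53–64, 2020.

H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38(2), 2005.

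V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3), 2003.

M. Dietzfelbinger, J. Hromkovič, and G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science*, 168(1), 1996.

R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38(6), 1988.

J. R. L. Gonçalves and P. Zuidberg Dos Martires. Mapping the succinctness of non-monotone probabilistic circuits. arXiv:2612.18359, 2026.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

U. Kjærulff. Reduction of computational complexity in Bayesian networks through removal of weak dependences. In *UAI*, 1994.

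J. Kwisthout, H. L. Bodlaender, and L. C. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *ECAI*, 2010.

A. T. Le. Continuous noisy-loop models. arXiv:2611.24213, 2026.

J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

L. Loconte, A. M. Sladek, S. Mengel, M. Trapp, A. Solin, N. Gillis, and A. Vergari. Subtractive mixture models via squaring: Representation and learning. In *ICLR*, 2024.

D. Lowd and P. Domingos. Approximate inference by compilation to arithmetic circuits. In *NIPS*, 2010.

J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2), 1991.

R. Peharz, R. Gens, F. Pernkopf, and P. Domingos. On the latent variable interpretation in sum-product networks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39(10), 2017.

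K. Pipatsrisawat and A. Darwiche. New compilation languages based on structured decomposability. In *AAAI*, 2008.

H. Poon and P. Domingos. Sum-product networks: A new deep architecture. In *UAI*, 2011.

P. D. Seymour and R. Thomas. Call routing and the ratcatcher. *Combinatorica*, 14(2), 1994.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. In *AISTATS*, 2025.

R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In *NeurIPS*, 2019.

H. Zhao, M. Melibari, and P. Poupart. On the relationship between sum-product networks and Bayesian networks. In *ICML*, 2015.

Z. Zhao, X. Liu, M. Zhang, and A. Liu. The expressivity boundary of probabilistic circuits: A comparison with large language models. arXiv:2605.12940, 2026.
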